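# Fictitious Play and the Essential Part of a Rectangular Game

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Brown's method of fictitious play [4] approximates the value of an $r\times s$ matrix game by letting each player repeatedly choose a best reply to the accumulated choices of the other. Robinson [12] proved that the method converges, and Shapiro [13] showed that the error after $n$ steps is $O(n^{-1/(r+s-2)})$. To our knowledge this is still the best published estimate valid for all games; see the account in [2]. The rate $n^{-1/2}$ conjectured by Karlin [9] holds for positive diagonal matrices when ties are broken in a fixed order [1], and for symmetric play in generalized rock-paper-scissors games [10], but it fails in general. Daskalakis and Pan [6] obtained the rate $n^{-1/k}$ on the $k\times k$ identity matrix by a suitable breaking of ties. Slow examples without ties after the first step were found by Wang [14] and by Abernethy, Lazarsfeld and Wibisono [2].

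At the end of [13] Shapiro suggested that $r$ and $s$ might be replaced in his estimate by the numbers $r_0$ and $s_0$ of *essential* rows and columns, those used by some optimal strategy. For the exponent this is easy when the optimal strategies are unique, since the other rows and columns are eventually abandoned. In general they may be chosen infinitely often, and the empirical strategies need not converge to a point (Moon [11]).

We prove here that simultaneous fictitious play, from any initial vectors and with ties broken in any way, has error

$$O\big(n^{-1/(d+1)}(\log n)^K\big).$$

Here $d$ is the rank of the essential part of the matrix after the value has been subtracted from each entry, so that $d+1\le\min(r_0,s_0)$. The number $K$ depends only on $r$ and $s$, and the implied constant on the matrix and the initial vectors. Thus the inessential rows and columns have no influence on the exponent in this bound. For each $d\ge1$ that exponent is the best possible over all games with this $d$ and all ways of breaking ties.

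It follows that the exponent $1/(r_0+s_0-2)$ proposed by Shapiro is valid whenever $r_0+s_0\ge4$. We show that it can fail, by a logarithmic factor, when $r_0+s_0=3$. We also show that the constant, unlike Shapiro's, cannot depend only on the dimensions and the largest entry of the matrix.

**2. The scheme, the essential part, and auxiliary lemmas.** Let $A=(a_{ij})$ be a real $r\times s$ matrix with value $v$, the row player being the maximizer. Starting from arbitrary $U(0)\in\mathbb R^r$ and $V(0)\in\mathbb R^s$, choose at step $n$ any $i(n)$, $j(n)$ with

$$U_{i(n)}(n)=\max U(n),\qquad V_{j(n)}(n)=\min V(n),$$

and put

$$U_i(n+1)=U_i(n)+a_{i,j(n)},\qquad V_j(n+1)=V_j(n)+a_{i(n),j}.\tag{2.1}$$

We write

$$\Delta(n)=\max U(n)-\min V(n),$$

$$b=\max U(0)-\min U(0)+\max V(0)-\min V(0).$$

The error mentioned above is $\Delta(n)/n$. Shapiro's theorem states that, for $r+s\ge3$,

$$\Delta(n)\le\Delta(0)+2^{r+s}\max|a_{ij}|\;n^{1-1/(r+s-2)}.\tag{2.2}$$

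Let $I$ and $J$ be the sets of essential rows and columns, with $r_0=|I|$ and $s_0=|J|$. By a theorem of Bohnenblust, Karlin and Shapley [3] and of Gale and Sherman [7], there are optimal strategies $\xi,\eta$, with supports $I$ and $J$, such that

$$\begin{aligned}(A\eta)_i&=v\quad(i\in I),&(A\eta)_i&<v\quad(i\notin I),\\(\xi A)_j&=v\quad(j\in J),&(\xi A)_j&>v\quad(j\notin J).\end{aligned}\tag{2.3}$$

Define

$$d=\operatorname{rank}\,(a_{ij}-v)_{i\in I,\,j\in J}.$$

A strategy supported in $I$ and close to $\xi$ is optimal exactly when it annihilates this matrix, and likewise for $\eta$. Hence the sets $X,Y$ of optimal strategies satisfy the dimension relation of [3] and [7],

$$d+1=r_0-\dim X=s_0-\dim Y\le\min(r_0,s_0).\tag{2.4}$$

It is convenient to work with a single sequence of vectors. Let $M$ be a skew-symmetric matrix of order $m$, and let $p$ be a probability vector with $Mp\le0$. Put

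$$S=\{i:(Mp)_i=0\},$$

and let $M_S$ be the principal submatrix on $S$. By an *$M$-sequence* we mean a sequence in $\mathbb R^m$ with

$$z(t+1)=z(t)+Me_{k(t)},\qquad z_{k(t)}(t)=\max z(t),$$

where $e_k$ is the $k$-th unit vector. We say that $k(t)$ is *played* at time $t$. We write $H(t)=\max z(t)$ and $b=\max z(0)-\min z(0)$. The first lemma uses von Neumann's symmetrization of a game [5].

**Lemma 2.1.** There are $M$ and $p$ as above, depending only on $A$, with $m=rs$ and $\operatorname{rank}M_S\le2d$, such that the vectors $z_{(i,j)}(n)=U_i(n)-V_j(n)$ form an $M$-sequence. For this sequence $H(n)=\Delta(n)$, and the two definitions of $b$ agree.

Proof: Put $M_{(i,j),(k,l)}=a_{il}-a_{kj}$ and $p_{(k,l)}=\xi_k\eta_l$. By (2.1), $z$ is an $M$-sequence in which $(i(n),j(n))$ is played at time $n$, and the assertions about $H$ and $b$ are immediate. Since $(Mp)_{(i,j)}=(A\eta)_i-(\xi A)_j$, (2.3) gives $Mp\le0$ and $S=I\times J$. Finally, $M_S$ is the difference of the matrices with entries $a_{il}-v$ and $a_{kj}-v$, and each of these has rank $d$. ∎

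Multiplying $M$ and $z$ by a positive constant, we assume from now on that $|M_{ij}|\le1$. The *deficit* of an index $i$ is

$$\sigma_i(t)=H(t)-z_i(t)\ge0.$$

An interval of time $[t,t')$ has a *length* $T=t'-t$, a *gain* $h=H(t')-H(t)$, and a *count vector* $x$, where $x_i$ is the number of times $i$ is played in it. We write $\mathbf 1$ for the vector of ones. Logarithms are to the base 2.

**Lemma 2.2.** For every interval $[t,t')$ we have $0\le h\le T$ and

$$Mx=h\mathbf 1+\sigma(t)-\sigma(t'),\tag{2.5}$$

$$Th\le x\cdot\sigma(t'),\tag{2.6}$$

$$\sigma_i(t)\le T\quad\text{if }x_i>0.\tag{2.7}$$

Moreover, there is $c=c(M,p)\ge1$ such that, for the intervals $[0,n)$,

$$\sum_{i\notin S}x_i\le c(h+b).\tag{2.8}$$

Proof: In one step the component played does not change, since $M_{kk}=0$, and no component increases by more than 1. Hence $0\le h\le T$. Equation (2.5) restates $z(t')-z(t)=Mx$. Its scalar product with $x$ gives (2.6), because $x\cdot Mx=0$. If $i$ is played at time $t''\in[t,t')$, then $\sigma_i(t'')=0$, and (2.5) for $[t,t'')$ gives (2.7). Lastly, for $[0,n)$,

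$$\sum_{i\notin S}x_i\,|(Mp)_i|=p\cdot Mx=p\cdot z(n)-p\cdot z(0)\le h+b,$$

which gives (2.8). ∎

The monotonicity of $H$ is well known (see [1], [2]), and (2.7) is the observation underlying [12] and [13]. The next lemma passes between exact and approximate linear inequalities, in the manner of Hoffman [8]. The vectors denoted by $q$ may have components of either sign.

**Lemma 2.3.** There is $\Gamma=\Gamma(M)\ge1$ with the following properties, for all sets of indices $B,Z,N$, all indices $y$, and all $\varepsilon>0$.

(a) Suppose that some vector $g$ supported in $B$ has $Mg\le\varepsilon$ on $Z$ and $(Mg)_y>\Gamma\varepsilon$. Then some $q$ supported in $B$ has $Mq\le0$ on $Z$ and $(Mq)_y>0$.

(b) Suppose that $y\in N$, and that some $q$ supported in $Z$ has $Mq\le0$ on $N$ and $(Mq)_y<0$. If $x\ge0$ satisfies $|(Mx)_i|\le\varepsilon$ for $i\in Z$ and $x_i\le\varepsilon$ for $i\notin N$, then $x_y\le\Gamma\varepsilon$.

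Proof: There are finitely many choices of $B,Z,N,y$, so it suffices to find a constant for each.

(a) Suppose there is no such $q$. By Farkas' lemma, row $y$ of $M$, restricted to the columns in $B$, is a nonnegative combination of the rows in $Z$, similarly restricted. Take $\Gamma$ at least the sum of the coefficients. Then there is no such $g$ either.

(b) Fix one such $q$, with $(Mq)_y=-1$. By skew-symmetry,

$$x_y\le-\sum_{i\in N}x_i(Mq)_i=q\cdot Mx+\sum_{i\notin N}x_i(Mq)_i\le\varepsilon\big(\|q\|_1+\|Mq\|_1\big).\qquad∎$$

The last lemma selects one interval for each order of magnitude of the gain, so that the deficits at all the end points are nearly the same.

**Lemma 2.4.** There is $C_0=C_0(M,p)$ with the following property. Let $n\ge2$ and $R\ge C_0(\log n)^{m+2}$. Suppose that $L=H(n)-H(0)\ge\max(b,R)$, and put $u=n/L\ge1$. Then there are numbers $\delta_1,\dots,\delta_m\ge1$, a power of two $\Lambda\ge L/R$, and intervals $W(\lambda)$ for $\lambda=1,2,4,\dots,\Lambda$, with gains $h(\lambda)$ and count vectors $x(\lambda)$, such that:

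(i) $\sigma_i(t)\le\delta_i\le\max(1,2\sigma_i(t))$ for all $i$, at both end points $t$ of every $W(\lambda)$;

(ii) $\lambda\le h(\lambda)\le R\lambda$;

(iii) $x_i(\lambda)\le Ru\lambda$ for all $i$, and $x_i(\lambda)\le R\lambda$ for $i\notin S$;

(iv) $x_i(\lambda')/\lambda'\le R\,x_i(\lambda)/\lambda$ for all $i$, whenever $\lambda'\le\lambda$.

Proof: Put $\ell=\log n+4$ and $R_0=(m+2)\ell^2$. Choose $C_0$ so large that $R\ge16cR_0\ell^m$.

For each integer $j$ with $0\le j\le L/2$, mark the first time at which $H(t)-H(0)\ge2j$. At that time $H(t)-H(0)<2j+1$, so the gain between two different marks is at least 1.

Up to time $n$ all deficits are at most $b+2n\le3n$, by (2.5). At each mark, round every deficit up to the nearest of the numbers $1,2,4,\dots$. There are at most $\ell^m$ possible results, so at least $L/(2\ell^m)\ge2$ marks give the same vector $(\delta_1,\dots,\delta_m)$. Retain only these marks, and call the intervals between consecutive ones *cells*. There are at least $L/(4\ell^m)$ cells. Keep the first $\Lambda$ of them, where $\Lambda\ge L/(8\ell^m)$ is a power of two.

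For each $\lambda=1,2,4,\dots,\Lambda$, divide these cells into consecutive blocks of $\lambda$ cells. Choose a cell uniformly at random, and let $W(\lambda)$ be the block containing it. Then (i) and the first inequality of (ii) hold.

Let $f$ be one of the $m+1$ quantities $h,x_1,\dots,x_m$. Each is nonnegative and additive over cells. Hence for $\lambda'\le\lambda$ the conditional expectation of $f(\lambda')/\lambda'$, given $W(\lambda)$, is $f(\lambda)/\lambda$. By Markov's inequality,

$$f(\lambda')/\lambda'\le R_0\,f(\lambda)/\lambda\tag{2.9}$$

fails with probability at most $1/R_0$. There are at most $(m+1)\ell^2<R_0$ inequalities (2.9), so for some choice of the cell they all hold. This gives (iv).

Finally, $h(\Lambda)\le L$ and $x_i(\Lambda)\le uL$, while $x_i(\Lambda)\le2cL$ for $i\notin S$ by (2.8). Taking $\lambda=\Lambda$ in (2.9) gives (iii) and the rest of (ii). ∎

**3. The rate of convergence in terms of the essential part.** Our main result is the following.

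**Theorem 3.1.** For every real $r\times s$ matrix $A$ there is a constant $C=C(A)$ such that, for all initial vectors, all ways of breaking ties in (2.1), and all $n\ge2$,

$$\frac{\Delta(n)}{n}\le\frac{C(\log n)^K}{n^{1/(d+1)}}+\frac{\Delta(0)+b}{n},\tag{3.1}$$

where $d=\operatorname{rank}(a_{ij}-v)_{i\in I,\,j\in J}$ and $K=36(rs)^3$.

By Lemma 2.1 it is a consequence of the corresponding statement for $M$-sequences.

**Theorem 3.2.** Let $M$, $p$, $S$ be as in Section 2, and let $d$ be an integer with $\operatorname{rank}M_S\le2d$. There is $C=C(M,p)$ such that every $M$-sequence satisfies, for $n\ge2$,

$$H(n)-H(0)\le b+C\,n^{d/(d+1)}(\log n)^{36m^3}.\tag{3.2}$$

Proof: Fix $n$, and let $R$ be the least power of two with

$$R\ge\max(C_0,16m\Gamma)(\log n)^{m+2}.$$

Put $L=H(n)-H(0)$. If $L<\max(b,R)$, then (3.2) holds. Otherwise we apply Lemma 2.4, to which (i)–(iv) will refer. Let $T(\lambda)\ge1$ be the length of $W(\lambda)$, and put

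$$Q=R^{3m},\qquad D=R^2Q.$$

The letters $\lambda,\mu$ always denote members of $\{1,2,4,\dots,\Lambda\}$.

We shall bound $\Lambda$ by counting the values of $\mu$. To all but $O(\log R)$ of them we attach a vector $q$ and a label $\tau$, with at most $\log u$ labels available. Vectors with the same label will turn out to be independent modulo the kernel of $M_S$, and mutually orthogonal with respect to $M_S$. No label can then occur more than $d$ times.

*Frequently played indices.* Put

$$w_i(\lambda)=\max_{\lambda'\le\lambda}x_i(\lambda')/\lambda'.$$

This is nondecreasing in $\lambda$, and by (iii) and (iv)

$$x_i(\lambda)\le\lambda w_i(\lambda)\le R\,x_i(\lambda),\qquad w_i(\lambda)\le Ru.\tag{3.3}$$

Consider the sets $N$ of indices such that $w_i(\lambda)\ge R^{3(m+1-|N|)}$ for every $i\in N$. The empty set is one of them, and so is the union of any two. Hence there is a largest, $N(\lambda)$, and it is nondecreasing in $\lambda$. We set $N(1/2)=\emptyset$.

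Put $\theta(\lambda)=R^{3(m-|N(\lambda)|)}$, so that $1\le\theta(\lambda)\le Q$. An index outside $N(\lambda)$ has $w_i(\lambda)<\theta(\lambda)$, since otherwise it could be adjoined to $N(\lambda)$. With (3.3) this gives

$$\begin{aligned}x_i(\lambda)&\ge R^2\theta(\lambda)\lambda&&(i\in N(\lambda)),\\x_i(\lambda)&\le\lambda w_i(\lambda)<\theta(\lambda)\lambda\le Q\lambda&&(i\notin N(\lambda)).\end{aligned}\tag{3.4}$$

In particular $N(\lambda)\subseteq S$, by (iii).

*Regular values.* Call $\mu$ *regular* if none of the numbers $\delta_i$ lies in either of the ranges

$$\frac{\mu}{2}<\delta\le RD\mu,\qquad\frac{T(\mu)}{2mQ}\le\delta\le2T(\mu).\tag{3.5}$$

A given $\delta_i$ lies in the first range for at most $\log(2RD)$ values of $\mu$. If it lies in the second range for both $\mu'$ and $\mu\ge\mu'$, then summing (iv) over the indices gives

$$\mu/\mu'\le R\,T(\mu)/T(\mu')\le4mQR.$$

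So it lies in the second range for at most $\log(8mQR)$ values of $\mu$. The number of irregular $\mu$ is therefore at most

$$m\log(16mR^4Q^2)\le m(6m+5)\log R.\tag{3.6}$$

*The vector attached to a regular value.* Fix a regular $\mu$, and put

$$\nu=D\mu,\qquad Z=\{i:\delta_i\le\mu/2\}.$$

Then $\delta_i>R\nu$ for $i\notin Z$. By (2.5), (i) and (ii),

$$|(Mx(\lambda))_i|\le2R\mu\qquad(i\in Z,\ \lambda\le\mu).\tag{3.7}$$

For $\lambda\le\mu$ let

$$B(\lambda)=\{i\in Z:\lambda w_i(\lambda)\ge\nu\}.$$

These sets are nondecreasing in $\lambda$, and $B(\lambda)\subseteq N(\lambda)$ by (3.4). We claim that for some $\lambda\le\mu$ both of the following hold.

(α) Every $q$ supported in $B(\lambda)$ with $Mq\le0$ on $N(\lambda)$ has $Mq=0$ on $N(\lambda)$.

(β) Some $q$ supported in $B(\lambda)$ has $Mq\le0$ on $N(\lambda/2)$, while $Mq$ is not identically zero on $N(\lambda)$.

First, (α) holds for $\lambda=\mu$. If it did not, we could apply Lemma 2.3(b) with $N=N(\mu)$, $x=x(\mu)$ and $\varepsilon=2R\theta(\mu)\mu$, in view of (3.4) and (3.7). Some $y\in N(\mu)$ would then have $x_y(\mu)\le2\Gamma R\theta(\mu)\mu$. As $R>2\Gamma$, this contradicts (3.4).

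Next, $N(\mu)$ is not contained in $Z$. By (2.6), (i) and (ii),

$$T(\mu)\mu\le\sum_i x_i(\mu)\delta_i.$$

The indices in $Z$ contribute at most $T(\mu)\mu/2$ to this sum. Hence some $i\notin Z$ has $x_i(\mu)\delta_i\ge T(\mu)\mu/(2m)$. This index is played in $W(\mu)$, so $\delta_i\le2T(\mu)$ by (2.7) and (i). If it were outside $N(\mu)$, then (3.4) would give $\delta_i\ge T(\mu)/(2mQ)$, and $\mu$ would be irregular. Thus $i\in N(\mu)\setminus Z$.

Now let $\lambda_0\le\mu$ be least with $N(\lambda_0)\not\subseteq Z$. We show that (β) holds for $\lambda_0$. Every index of $N(\lambda_0)$ is played in $W(\lambda_0)$, by (3.4). Let $t_0$ be the left end point of this interval. Let $t$ be the first time in it at which an index of $N(\lambda_0)\setminus Z$ is played, and call that index $y$. Let $x'$ be the count vector of $[t_0,t)$. The gain on $[t_0,t)$ lies between $0$ and $R\mu$, and $\sigma_y(t)=0$. So (2.5) and (i) give

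$$(Mx')_y\ge\sigma_y(t_0)>R\nu/2,\qquad(Mx')_i\le R\mu+\mu/2\le\nu\quad(i\in Z).$$

Moreover $x'_i\le\nu$ for every $i\notin B(\lambda_0)$. For $i\in Z$ this follows from (3.3) and the definition of $B(\lambda_0)$. For $i\notin N(\lambda_0)$ it follows from (3.4). For $i\in N(\lambda_0)\setminus Z$ we have $x'_i=0$.

Let $g$ agree with $x'$ on $B(\lambda_0)$ and vanish elsewhere. Each component of $Mg$ differs from that of $Mx'$ by at most $m\nu$. Hence $Mg\le(m+1)\nu$ on $Z$, and

$$(Mg)_y>(R/2-m)\nu\ge\Gamma(m+1)\nu.$$

By Lemma 2.3(a), some $q$ supported in $B(\lambda_0)$ has $Mq\le0$ on $Z$ and $(Mq)_y>0$. Since $N(\lambda_0/2)\subseteq Z$ and $y\in N(\lambda_0)$, this is (β).

Finally, let $\lambda\le\mu$ be the *largest* value for which (β) holds. If $\lambda=\mu$, we have already proved (α). If $\lambda<\mu$, a vector violating (α) for $\lambda$ would satisfy (β) for $2\lambda$, because $B(\lambda)\subseteq B(2\lambda)$ and $N(\lambda)\subseteq N(2\lambda)$. So (α) holds in this case also, and the claim is proved.

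We attach to $\mu$ this $\lambda$, a vector $q$ as in (β), and the label

$$\tau=\nu/\lambda=D\mu/\lambda.$$

The label is a power of two, and $\tau\ge D\ge2R$. Since $B(\lambda)$ is not empty, (3.3) gives $\tau\le Ru$. Hence there are at most $\log u$ possible labels.

*No label occurs more than $d$ times.* Let $\mu_1<\dots<\mu_\kappa$ be regular values with the same label $\tau$. Denote the objects attached to $\mu_k$ by $\lambda_k$, $q_k$, $Z_k$, $B_k$. Then $\lambda_k=D\mu_k/\tau$ and

$$B_k=\{i\in Z_k:w_i(\lambda_k)\ge\tau\}.$$

For $j<k$ we therefore have $\lambda_j\le\lambda_k/2$, $Z_j\subseteq Z_k$ and $B_j\subseteq B_k$.

We first show that

$$q_j\cdot Mq_k=0\qquad\text{for all }j,k.\tag{3.8}$$

By skew-symmetry we may take $j<k$. Let $y\in B_j$. Then $y\in N(\lambda_k/2)$, so $(Mq_k)_y\le0$ by (β). Also $w_y(\lambda_k/2)\ge\tau$, so by (3.3)

$$x_y(\lambda_k/2)\ge\frac{\tau\lambda_k}{2R}=\frac{RQ\mu_k}{2}>\Gamma Q\mu_k.$$

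Suppose that $(Mq_k)_y<0$. By (3.4) and (3.7), Lemma 2.3(b) applies with $Z=Z_k$, $N=N(\lambda_k/2)$, $x=x(\lambda_k/2)$ and $\varepsilon=Q\mu_k$. It gives $x_y(\lambda_k/2)\le\Gamma Q\mu_k$, a contradiction. Thus $Mq_k$ vanishes on $B_j$, which contains the support of $q_j$. This proves (3.8).

We next show, by induction on $k$, that

$$M(c_1q_1+\dots+c_kq_k)=0\ \text{ on }N(\lambda_k)\quad\text{implies}\quad c_1=\dots=c_k=0.\tag{3.9}$$

For $k=1$ this is contained in (β). Let $k>1$. Changing all signs if necessary, assume $c_k\le0$. The vector $q'=c_1q_1+\dots+c_{k-1}q_{k-1}$ is supported in $B_{k-1}$. On $N(\lambda_{k-1})\subseteq N(\lambda_k/2)$ it satisfies

$$Mq'=-c_kMq_k\le0.$$

By (α) for $\mu_{k-1}$, we get $Mq'=0$ on $N(\lambda_{k-1})$. The inductive hypothesis gives $c_1=\dots=c_{k-1}=0$, and then (β) gives $c_k=0$.

All the sets $B_k$ and $N(\lambda_k)$ lie in $S$. Let $E\subseteq\mathbb R^S$ be the span of $q_1,\dots,q_\kappa$. By (3.9), both $E$ and $M_SE$ have dimension $\kappa$, and $E\cap\ker M_S=\{0\}$. By (3.8) and skew-symmetry, $E+\ker M_S$ is orthogonal to $M_SE$. Hence

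$$\kappa+(|S|-\operatorname{rank}M_S)+\kappa\le|S|,$$

and so $\kappa\le d$.

*Completion of the proof.* There are thus at most $d\log u$ regular values of $\mu$. Together with (3.6) this gives

$$\log\Lambda\le d\log u+m(6m+5)\log R.$$

Since $L\le R\Lambda$ and $u=n/L$, we obtain

$$L^{d+1}\le R^{(2m+1)(3m+1)}\,n^d.$$

As $(m+2)(2m+1)(3m+1)\le36m^3$, this proves (3.2), and with it Theorem 3.1. ∎

Taking scalar products of $U(n)$ with $\xi$ and of $V(n)$ with $\eta$, we see that $\max U(n)\ge nv+\min U(0)$ and $\min V(n)\le nv+\max V(0)$. So Theorem 3.1 also gives

$$\left|\frac{\max U(n)}n-v\right|+\left|\frac{\min V(n)}n-v\right|=O\!\left(\frac{(\log n)^K}{n^{1/(d+1)}}\right).$$

In particular, Karlin's rate holds up to a power of $\log n$ whenever $d\le1$. This includes every game in which one player has at most two essential strategies. For the exponent proposed by Shapiro no logarithm is needed.

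**Corollary 3.3.** If $r_0+s_0\ge4$, then $\Delta(n)/n=O(n^{-1/(r_0+s_0-2)})$ along every run of (2.1). If $r_0=s_0=1$, then $\Delta(n)$ is eventually constant.

Proof: If $\max(r_0,s_0)\ge3$, or if $r_0=s_0=2$ and $d=0$, then $d+1<r_0+s_0-2$ by (2.4), and Theorem 3.1 suffices.

In the remaining cases $r_0=s_0=d+1\le2$. By (2.4), $\xi$ and $\eta$ are then the only optimal strategies. Since $\Delta(n)/n\to0$, every limit point of the empirical frequencies of play is optimal. Hence $U(n)/n\to A\eta$ and $V(n)/n\to\xi A$. By (2.3), from some step on only essential rows and columns are chosen, and the process is fictitious play on the essential part. If that part is $1\times1$, then $\Delta(n)$ no longer changes. If it is $2\times2$, we apply (2.2). ∎

**4. Symmetric games, and sharpness of the estimates.** Let $A$ be skew-symmetric of order $m$. Then $v=0$ and $I=J$, and $d$ is the rank of the principal submatrix on $I$, an even number less than $r_0$. We call the play *symmetric* if $V(0)=-U(0)$ and $i(n)=j(n)$ for all $n$. For such play Shapiro [13] obtained the exponent $1/(m-1)$.

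**Theorem 4.1.** For symmetric play in a skew-symmetric game of order $m$,

$$\Delta(n)/n=O\big(n^{-2/(d+2)}(\log n)^{36m^3}\big),$$

with a constant depending only on $A$ and $U(0)$. The exponent $2/(d+2)$ is at least $2/(r_0+1)$.

Proof: Here $V(n)=-U(n)$, the vectors $U(n)$ form an $A$-sequence, and $\Delta(n)=2\max U(n)$. Apply Theorem 3.2 with $M=A$, $p=\eta$ and $S=I$, and with $d/2$ in place of $d$. ∎

We turn to the question of how far these estimates can be improved.

*The exponent.* Daskalakis and Pan [6, Theorem 2] proved that for each $k\ge2$ there is a run of (2.1) on the $k\times k$ identity matrix, starting from zero vectors, with

$$\Delta(n)\ge c_k\,n^{1-1/k}\quad\text{for infinitely many }n,\tag{4.1}$$

where $c_k>0$. For this matrix $v=1/k$, all rows and columns are essential, and $d=k-1$.

Repeating rows and columns enlarges the essential part without changing $d$. We may then adjoin inessential rows with entry $-1$ in all the old columns, and inessential columns with entry $2$ in all the old rows. The run remains admissible throughout. Hence the exponent $1/(d+1)$ of Theorem 3.1 cannot be increased for any prescribed $d\ge1$, $r\ge r_0\ge d+1$ and $s\ge s_0\ge d+1$.

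Lemma 2.1 turns the run (4.1) into symmetric play in a skew-symmetric game whose essential part has rank at most $2(k-1)$. By Theorem 4.1 the rank cannot be smaller. So the exponent of Theorem 4.1 is likewise best possible for each even $d\ge2$.

*The logarithm.* Consider

$$A=\begin{pmatrix}0&0\\1&-2\\-2&1\end{pmatrix},\qquad U(0)=(0,0,0),\qquad V(0)=(0,1).$$

Games of this kind, and the persistence of play used below, appear in Moon's study [11] of the non-convergence of the empirical strategies. The value is $0$, and the essential part is the first row. Thus $r_0+s_0=3$ and $d=0$.

Since $V_2(n)-V_1(n)\equiv1\pmod 3$, the column player never meets a tie. He therefore keeps to one column as long as the first row is chosen. Suppose the first row were chosen at all the steps $n,\dots,3n+1$. Then one of $U_2,U_3$ would increase by 1 at each step, starting from at least $-2n$. At step $3n+1$ it would exceed $U_1=0$, which is impossible.

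Hence one of the last two rows is chosen in each of the ranges $[3^k-1,\,3^{k+1}-2]$, $k\ge0$. Each such choice lowers $V_1+V_2$ by 1. As $\max U(n)\ge0$, we obtain

$$\Delta(n)\ge\tfrac12\big(\lfloor\log_3(n+1)\rfloor-1\big)$$

however ties are broken. So the rate $O(1/n)$, which Shapiro's suggestion would give for $r_0+s_0=3$, is false. In particular the logarithmic factor cannot be omitted from (3.1) when $d=0$.

*The constant.* Adjoin to the $k\times k$ identity matrix a row with all entries equal to $1/k+\epsilon$, where $0<\epsilon<1/2$. Give this row the initial component $-1$, and all other rows and columns the initial component $0$. The new row is the only essential one, so $d=0$.

For $n\le1/\epsilon$ the new component of $U(n)$ is at most $n/k$, which is the average of the other components. Hence the run (4.1) is admissible up to that time. Letting $\epsilon\to0$, we see that $C$ in (3.1) cannot be bounded in terms of $r$, $s$ and $\max|a_{ij}|$ alone, as the constant in (2.2) is.

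We have made no attempt to obtain a small value of $K$. We do not know the least admissible power of the logarithm, nor whether one is needed at all when $d\ge1$.
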